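\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\inte}{Int}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Mirror Descent\\ with Polyak Step Size via Tangent Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several quantities in quantum information theory are minima of R\'enyi divergences whose gradients blow up near singular states.
You, Cheng, and Li showed that mirror descent with a Polyak-type step size finds such minima up to a prescribed error $\delta$, assuming only that the gradient is locally bounded.
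Their proof, and the later version by You and Li, rest on a theorem of Bauschke and Borwein on the boundary behavior of Bregman divergences.
We give a short proof that uses neither this theorem nor any auxiliary lemma.
It follows the tangent planes of the mirror map and arrives at one inequality, which bounds their slopes and the sum of the step sizes together.
Under the same assumptions, it yields the sharp error $\delta/(2c)$ for every step size parameter $c\geq1/2$, in place of $\delta$ for $c>1/2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Error exponents in quantum information theory are often expressed through Augustin information, R\'enyi information, or conditional R\'enyi entropy.
Evaluating any of these means minimizing a R\'enyi divergence over quantum states.
The objective is convex, but its gradient can be unbounded, which puts it outside the usual analysis of mirror descent.

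You, Cheng, and Li \cite{YCL22} addressed this with a Polyak-type step size that does not involve the optimal value.
Their main theorem \cite[Theorem~5.3]{YCL22} says that the best function value comes within $\delta$ of the optimum in the limit, provided that the gradient is bounded on compact sets away from the boundary of the domain of the mirror map $h$.
The step size has the squared norm of the gradient in its denominator.
The difficulty is therefore to exclude a run that drifts to the boundary with ever smaller steps.
Both existing proofs \cite{YCL22,YL22} delegate this point to a theorem of Bauschke and Borwein \cite[Theorem~3.8(i)]{BB97}.

In this paper, we look instead at the tangent plane of $h$ at the current iterate.
If the method fails, then this plane eventually rises, above a fixed interior point, by a multiple of the step size in every iteration.
A plane that stays under the graph of $h$ and rises at an interior point can become neither high nor steep.
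Bounded height makes the step sizes summable, whereas bounded slope keeps them away from zero.
This picture has two benefits.
\begin{itemize}
\item The proof is elementary and complete in itself. Maximizing an affine function over a ball replaces the boundary theorem, and the same line bounds the sum of the step sizes. Essential smoothness enters only through its definition.
\item With no extra work, the error improves from $\delta$ to $\delta/(2c)$, and the endpoint $c=1/2$ is included. The constant is optimal, and the original conclusion fails for every $c<1/2$ (Section~\ref{sec:examples}).
\end{itemize}

\section{Related Work}
\label{sec:related}

The closest works are \cite{YCL22} and its sequel by You and Li \cite[Theorem~3.1]{YL22}; we know of no other proof of the theorem.
The two follow the same route.
They show that the Bregman divergences between a comparison point and the iterates are bounded, invoke \cite[Theorem~3.8(i)]{BB97} to confine the iterates, and then sum the squared ratios of function value gaps to gradient norms.
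The more detailed version \cite{YL22} uses the boundary theorem, a corollary of it, and three lemmas.

Several ingredients of our proof are borrowed.
The argument by contradiction with a telescoping potential goes back to Nedi\'c and Bertsekas \cite{NB01} and is shared with \cite{YCL22,YL22}.
The one-step estimate is the classical mirror descent calculation \cite{BT03}, written for tangent planes.
Shifting a minimizer slightly into the interior is a standard device; see \cite[Lemma~2.3]{YL22} and \cite[Section~3.2]{DMT26}.
Maximizing an affine minorant over a ball is the usual way to bound subgradients at interior points, and it underlies the Moreau--Rockafellar coercivity criterion \cite[Corollary~14.2.2]{Roc70}.
Our contribution is the observation that this last step, applied to the potential itself, closes the convergence proof.

Mirror descent originates in \cite{NY83}, and the step size in \cite{Pol69}.
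For the Euclidean method with an underestimated optimal value, Allen et al.\ \cite{AHKS87} gave an error bound that improves as the steps are damped; the factor $1/(2c)$ is its counterpart here.
D'Orazio et al.\ \cite{DLLM21} and Kunstner et al.\ \cite{KDPT26} obtain rates for other Polyak-type mirror descent methods, using known optimal values and global regularity conditions.
Those results do not cover the theorem considered here.

\section{Problem Formulation}
\label{sec:problem}

Let $E$ be a finite-dimensional real vector space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$.
We study
\begin{equation}
\label{eq:problem}
\min_{z\in\Z}f(z),
\end{equation}
where $\Z\subseteq E$ is closed and convex, and $f:E\to(-\infty,+\infty]$ is convex on $\Z$ and differentiable on $\inte(\dom f)$.

In the motivating examples, $\Z$ is the set of density matrices on $\mathbb{C}^d$.
For positive definite $\sigma$ and $\alpha\neq1$, the Petz and sandwiched R\'enyi divergences are
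\begin{align*}
D_\alpha(\rho\|\sigma)&=\tfrac{1}{\alpha-1}\log\Tr\big[\rho^\alpha\sigma^{1-\alpha}\big], &&0<\alpha\leq2,\\
D^*_\alpha(\rho\|\sigma)&=\tfrac{1}{\alpha-1}\log\Tr\big[(\rho^{1/2}\sigma^{(1-\alpha)/\alpha}\rho^{1/2})^\alpha\big], &&\alpha\geq1/2.
\end{align*}
Given a finite ensemble of states $\rho_B^x$ or a bipartite state $\rho_{AB}$, the four objectives of \cite{YCL22} send $\sigma$ to
\begin{equation}
\label{eq:four}
\begin{gathered}
\mathbb{E}\,D_\alpha(\rho_B^X\|\sigma),\qquad \mathbb{E}\,D^*_\alpha(\rho_B^X\|\sigma),\\
D^*_\alpha(\rho_{AB}\|I_A\otimes\sigma),\qquad D^*_\alpha(\rho_{AB}\|\rho_A\otimes\sigma),
\end{gathered}
\end{equation}
with system $A$ restricted to the support of $\rho_A$.
They are convex in the state $\sigma$ \cite{MO17,YCL22}, and we extend them to singular states by taking lower semicontinuous hulls.

\section{Optimization Preliminaries}
\label{sec:prelim}

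This section contains only definitions.

\subsection{Bregman Divergence}

Let $h:E\to(-\infty,+\infty]$ be convex and put $\Omega\coloneqq\inte(\dom h)$.
The function $h$ is \emph{essentially smooth} \cite[Section~26]{Roc70} if $\Omega$ is non-empty, $h$ is differentiable on $\Omega$, and $\|\nabla h(x_k)\|_*\to\infty$ whenever a sequence $(x_k)$ in $\Omega$ converges to a point outside $\Omega$.
In this case $\dom\nabla h=\Omega$.
The \emph{Bregman divergence} is
\[
D_h(x,y)\coloneqq h(x)-h(y)-\ip{\nabla h(y)}{x-y},\qquad y\in\Omega.
\]
We call $h$ \emph{strongly convex on $\Z$} if $D_h(x,y)\geq\frac12\|x-y\|^2$ for all $x,y\in\Z\cap\Omega$.

\subsection{Mirror Descent}

Starting from $z_1$, and writing $g_t\coloneqq\nabla f(z_t)$, mirror descent with step sizes $\eta_t>0$ computes
\begin{equation}
\label{eq:md}
z_{t+1}\in\argmin_{z\in\Z}\big\{\eta_t\ip{g_t}{z-z_t}+D_h(z,z_t)\big\}.
\end{equation}

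\section{Mirror Descent with Polyak Step Size and a Short Convergence Proof}
\label{sec:main}

\subsection{The Method}

The step size of \cite{YCL22} has parameters $\delta_1\geq\delta>0$, $\beta<1$, $\gamma\geq1$, and $c>0$.
With $m_t\coloneqq\min_{s\leq t}f(z_s)$, it is
\begin{equation}
\label{eq:step}
\eta_t=\frac{f(z_t)-m_t+\delta_t}{c\,\|g_t\|_*^2},
\end{equation}
where the offset is updated by
\begin{equation}
\label{eq:offset}
\delta_{t+1}=
\begin{cases}
\gamma\delta_t&\text{if }f(z_{t+1})\leq m_t-\delta_t,\\
\max\{\beta\delta_t,\delta\}&\text{otherwise.}
\end{cases}
\end{equation}
Thus $\delta_t\geq\delta$ for all $t$.
The iterates are \emph{well defined} if \eqref{eq:md} and \eqref{eq:step} make sense for every $t$: the point $z_t$ lies in $\Z\cap\Omega$, the function $f$ is finite and differentiable there, $g_t\neq0$, and the minimum in \eqref{eq:md} is attained.
(If some $g_t$ vanishes, then $z_t$ already solves \eqref{eq:problem}.)

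\subsection{Convergence Analysis}

\begin{theorem}
\label{thm:main}
Apply the method \eqref{eq:md}--\eqref{eq:offset} to problem \eqref{eq:problem}, and assume the following.
\begin{itemize}
\item The minimum is finite and is attained at a point $z^\star$.
\item The point $z^\star$ belongs to the closure of $\Omega$.
\item The iterates are well defined.
\item The function $h$ is essentially smooth, and strongly convex on $\Z$.
\item On each compact subset of $\Z\cap\Omega$, the gradient $\nabla f$ is bounded.
\end{itemize}
Then, for every $c\geq1/2$,
\[
\inf_{t\geq1}f(z_t)\leq f(z^\star)+\frac{\delta}{2c}\leq f(z^\star)+\delta.
\]
\end{theorem}

\begin{remark}
These are the assumptions of \cite[Theorem~5.3]{YCL22}, which asserts the bound $f(z^\star)+\delta$ for $c>1/2$.
The set $\Z$ may be unbounded or have empty interior, and $h(z^\star)$ may be infinite.
\end{remark}

\begin{proof}
Suppose that $m\coloneqq\inf_tf(z_t)>f(z^\star)+\delta/(2c)$.
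Since $\Omega$ is open and convex, the segment $(z^\star,z_1]$ lies in $\Z\cap\Omega$.
By convexity of $f$, a point $u$ of this segment close enough to $z^\star$ satisfies $\varepsilon\coloneqq m-f(u)-\delta/(2c)>0$.

As $m_t\downarrow m$, we have $m_t-\delta_t<m\leq f(z_{t+1})$ for all large $t$.
So \eqref{eq:offset} gives $\delta_t=\delta$ from some time $T$ on.
For $t\geq T$, using $2c\geq1$ and the convexity of $f$,
\begin{equation}
\label{eq:margin}
\tfrac12\eta_t\|g_t\|_*^2
\leq f(z_t)-m+\frac{\delta}{2c}
=f(z_t)-f(u)-\varepsilon
\leq\ip{g_t}{z_t-u}-\varepsilon.
\end{equation}

Let $\ell_t(z)\coloneqq h(z_t)+\ip{\nabla h(z_t)}{z-z_t}$ be the tangent plane of $h$ at $z_t$.
Expanding the affine function $\ell_{t+1}-\ell_t$ about $z_{t+1}$ gives, for $t\geq T$,
\begin{align*}
\ell_{t+1}(u)-\ell_t(u)
&=D_h(z_{t+1},z_t)+\ip{\nabla h(z_{t+1})-\nabla h(z_t)}{u-z_{t+1}}\\
&\geq\tfrac12\|z_{t+1}-z_t\|^2+\eta_t\ip{g_t}{z_{t+1}-u}\\
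&\geq-\tfrac12\eta_t^2\|g_t\|_*^2+\eta_t\ip{g_t}{z_t-u}
\;\geq\;\varepsilon\eta_t.
\end{align*}
The first inequality is strong convexity together with the first-order optimality condition for \eqref{eq:md}, the second is $\frac12\|v\|^2+\ip{p}{v}\geq-\frac12\|p\|_*^2$, and the third is \eqref{eq:margin}.

Being continuous at $u$, the function $h$ is at most some constant $C$ on a closed ball in $E$ of radius $r>0$ about $u$.
The maximum of $\ell_t$ over this ball is $\ell_t(u)+r\|\nabla h(z_t)\|_*$, and $\ell_t\leq h$.
Hence
\begin{equation}
\label{eq:key}
\boxed{\;\varepsilon\sum_{s=T}^{t-1}\eta_s+r\,\|\nabla h(z_t)\|_*\leq C-\ell_T(u)\qquad\text{for all }t\geq T.\;}
\end{equation}

In particular, the slopes $\nabla h(z_t)$ are bounded.
So are the iterates, because strong convexity gives $\|z_t-u\|^2\leq\ip{\nabla h(z_t)-\nabla h(u)}{z_t-u}$.
Their limit points lie in $\Omega$ by the definition of essential smoothness.
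Their closure is thus a compact subset of $\Z\cap\Omega$, and $\|g_t\|_*\leq M$ for some $M$ and all $t$.
But then $\eta_t\geq\delta/(cM^2)$, and the sum in \eqref{eq:key} is unbounded, a contradiction.
\end{proof}

\begin{remark}
Differentiability of $f$ served only to give $f(z_t)-f(u)\leq\ip{g_t}{z_t-u}$.
The same proof therefore works for any selection of subgradients that is bounded on compact subsets of $\Z\cap\Omega$, which is the setting of \cite[Remark~5.3]{YCL22} and \cite{YL22}.
\end{remark}

\begin{remark}
If \eqref{eq:offset} is replaced by positive offsets with $\delta_t\to0$ and $\sum_t\delta_t=\infty$, then $\inf_tf(z_t)=f(z^\star)$.
Indeed, run the proof with an arbitrary $\delta>0$, choosing $T$ so that $\delta_t\leq\delta$ for $t\geq T$.
Inequalities \eqref{eq:margin} and \eqref{eq:key} are unchanged, and $\eta_t\geq\delta_t/(cM^2)$ again makes the sum unbounded.
Such offsets are known for the Euclidean subgradient method with Lipschitz objectives \cite{Boy14}.
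For mirror descent, exact convergence was obtained with a level method in \cite[Theorem~4.1]{YL22}.
\end{remark}

\subsection{Application to Quantum R\'enyi Divergences}

Let $E$ be the space of Hermitian $d\times d$ matrices with the trace norm, let $\Z$ be the set of density matrices, and let $h(\sigma)=\Tr[\sigma\log\sigma]$ on the positive semidefinite cone.
Then $\Omega$ is the positive definite cone.
We check the five assumptions, in order, for any $f$ in \eqref{eq:four} and any full-rank state $z_1$.

A finite minimum is attained because $f$ is proper and lower semicontinuous and $\Z$ is compact.
Every state is a limit of positive definite matrices.
The solution of \eqref{eq:md} is a positive multiple of $\exp(\log z_t-\eta_tg_t)$ and so has full rank; also $g_t\neq0$, since $f(s\sigma)=f(\sigma)-\log s$ for $s>0$.
The gradient $\nabla h(\sigma)=I+\log\sigma$ blows up at singular matrices, and strong convexity on $\Z$ is the quantum Pinsker inequality \cite{HOT81}.
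Finally, $f$ is continuously differentiable on $\Omega$, because every matrix that depends on $\sigma$ and is raised to a power is positive definite on a fixed support.

In this setting $\ell_t(u)=\Tr[u\log z_t]$, and \eqref{eq:key} bounds the operator norm of $\log z_t$.
It therefore says directly that the eigenvalues of the iterates of a failing run would stay away from zero.

\section{Sharpness}
\label{sec:examples}

The following examples are not needed for the proof.

\paragraph{The constant and the range of $c$.}
Fix any $c>0$, and let $0<s<a\coloneqq\delta/(2c)$.
Take $E=\Z=\mathbb{R}$, $h(z)=z^2/2$, and
\[
f(z)=\begin{cases}|z|&\text{if }|z|\geq s,\\(z^2+s^2)/(2s)&\text{if }|z|<s.\end{cases}
\]
Start from $z_1=a$ with $\delta_1=\delta$.
By induction, $\delta_t=\delta$, $\eta_t=2a$, and $z_{t+1}=-z_t$.
All five assumptions hold, and the error is $\delta/(2c)-s/2$.
Letting $s$ tend to zero shows that $\delta/(2c)$ cannot be lowered, and that the error can exceed $\delta$ whenever $c<1/2$.

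\paragraph{Essential smoothness.}
Take Euclidean $\mathbb{R}^3$ with coordinates $z=(x,y,w)$, and $\Z=[0,1]^2\times\{0\}$.
Let $h(z)=\|z\|^2/2$ for $x\geq0$ and $h=+\infty$ elsewhere.
Let $f=x+y+w/x$ for $x>0$, $f=x+y$ on $\Z$, and $f=+\infty$ elsewhere.
Choose $c=\gamma=1$, $\delta_1=\delta=1/4$, and $z_1=(1/2,1,0)$.
By induction, $\eta_t=\delta/(2+x_t^{-2})<x_t$ and $z_{t+1}=z_t-\eta_t(1,1,0)$.
Hence $f(z_t)>1/2$ for all $t$, while $f(z^\star)=0$.
The only assumption that fails is the blow-up of $\nabla h$ at the boundary.
Some appeal to it, such as the one sentence in the last paragraph of the proof, is therefore unavoidable.

\section{Concluding Remarks}

The convergence theorem of You, Cheng, and Li comes down to inequality \eqref{eq:key}, in which the step sizes and the slope of the tangent plane share one finite budget.
Like the earlier proofs, ours is asymptotic.
A rate would require a quantitative bound on $\|\nabla f\|_*$ in terms of $\|\nabla h\|_*$, which local boundedness alone does not supply.

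\end{document}
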